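\documentclass[a4paper,12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[breaklinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\I}{\mathbf{1}}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rq}{Remark}
\newtheorem{Def}{Definition}

\title{Optimal rates and a criterion for the geometric ergodicity of some space-time max-stable Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-autoregressive random fields are Markovian models for space-time extremes. \cite{KR} proved that some of them, indexed by the sphere, are geometrically ergodic at an unspecified rate, and asked what happens on the plane. We find the optimal rate in their norm, the exact asymptotic constant and the spectrum of the transition operator, for all innovations having a positive infimum and a supremum with a finite moment of the relevant order. For simple max-stable innovations whose law is preserved by the spatial motion, we obtain a dichotomy which answers the question. The chain is geometrically ergodic on the bounded functions if the innovation is bounded and bounded away from zero. Otherwise, from almost every initial state, its law remains singular to the stationary one forever. On compact windows, these max-stable chains always converge geometrically in total variation from bounded initial states, and we give the exact asymptotics. For the von Mises-Fisher and Smith models, we also show a cutoff with an explicit profile as the concentration or the window grows.
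\end{abstract}

\section{Introduction}

Max-stable random fields describe the joint behaviour of extremes over a region. They can be given a temporal dynamics by a max-autoregression: at each date, the previous field is moved in space and multiplied by a constant $a\in(0,1)$, and its pointwise maximum with an independent innovation is taken. These Markov chains extend the real-valued ones of \cite{DR}. They were introduced on the plane and on the sphere by \cite{EKR}, and have since been used for forecasting by \cite{CKR}.

For the model on the sphere built from the von Mises-Fisher density, \citet[Theorem 3]{KR} established geometric ergodicity in the norm with weight $1+\|h\|_\infty^\gamma$, $\gamma\in(0,1)$. They noted that the result extends to other positive densities and to bounded positive innovations on compact sets. Their proof uses Harris' theorem in the form given by \cite{Hairer}. It does not identify the rate, and its minorisation constant is exponentially small in the concentration parameter $\kappa$. They left open whether the planar chains are geometrically ergodic. We know of no later progress on either point. Among related works, \cite{DEM12} bound the mixing coefficients of max-stable fields, and \cite{CD} study the generator and functional inequalities of the finite-dimensional, continuous-time version of the dynamics.

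We improve the theorem of Koch and Robert in three ways. First, the optimal rate in their norm is $a^\gamma$, whatever the value of $\kappa$. We also obtain the exact asymptotic constant and the whole spectrum. This requires neither max-stability nor compactness, but only an innovation with a positive infimum and a supremum with a finite moment of order $\gamma$ (Theorem \ref{Th_Rate}). Second, for max-stable chains, we give a necessary and sufficient condition for geometric ergodicity from almost every initial state (Theorem \ref{Th_Dichotomy}). The answer to the planar question is negative for all continuous moving maxima, and positive for some other models. Third, on any compact window, the total variation distance to equilibrium of a max-stable chain started from a bounded function is equivalent to a positive constant times $a^n$ (Theorem \ref{Th_TV}). For the model on the sphere and large $\kappa$, this distance falls from one to zero around the date $\log\kappa/(2\log(1/a))$, with an explicit profile. The same phenomenon occurs for the planar Smith model on large squares (Theorem \ref{Th_Cutoff}).

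The first two results come from a direct coupling. The others rely on the law of the extremal functions found by \cite{DEM13} and on a scaling argument in the spirit of \cite{MZ}.

Section \ref{Sec_Models} presents the chains. The optimal rate is derived in Section \ref{Sec_Rate}, the criterion in Section \ref{Sec_Criterion} and the total variation asymptotics in Section \ref{Sec_TV}. Section \ref{Sec_Conclusion} concludes. In what follows, $\vee$ and $\bigvee$ are pointwise maxima and suprema, $\overset{d}{=}$ is equality in law and ``a.s.'' means almost surely. The total variation distance between probability measures $\eta$ and $\eta'$ is $\sup_A|\eta(A)-\eta'(A)|\in[0,1]$. The letters $C$ and $b$ denote positive constants which may change from line to line.

\section{The space-time max-stable Markov chains and their generalisation}
\label{Sec_Models}

Let $S$ be a locally compact separable metric space. We denote by $\C$ the set of continuous functions from $S$ to $(0,\infty)$, with the $\sigma$-field generated by the evaluations, and by $\C_b$ the subset of bounded functions. If $S$ is compact, then $\C_b=\C$ and this $\sigma$-field is the Borel one for the uniform metric. We write $\|h\|_K=\sup_K h$ and $\|h\|_\infty=\|h\|_S$. A process $Z$ is simple max-stable if it has standard Fr\'echet margins and $sZ\vee tZ'\overset{d}{=}(s+t)Z$ for all $s,t>0$, where $Z'$ is an independent copy of $Z$.

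\begin{Def}
\label{Def_Chain}
Let $a\in(0,1)$, let $\sigma$ be a homeomorphism of $S$ and let $(Z_t)_{t\geq0}$ be independent copies of a random element $Z$ of $\C$. The associated max-autoregressive chain is given by
$$
X_t=(a\,X_{t-1}\circ\sigma)\vee(1-a)Z_t,\qquad t\geq1,
$$
where $X_0$ is independent of the innovations. We call it a max-stable chain if $Z$ is simple max-stable and $Z\circ\sigma\overset{d}{=}Z$.
\end{Def}

The chain of \cite{KR}, which we call the \emph{spherical model}, is the max-stable chain for which $S$ is the unit sphere $\Sph$ of $\R^3$, $\sigma$ is a rotation and
$$
Z(x)=\frac{\kappa}{4\pi\sinh\kappa}\bigvee_{i\geq1}U_i\exp(\kappa\langle\mu_i,x\rangle).
$$
Here $(U_i,\mu_i)_{i\geq1}$ is a Poisson process on $(0,\infty)\times\Sph$ with intensity $u^{-2}\mathrm{d}u\,\mathrm{d}\mu$, and $\mathrm{d}\mu$ is the area measure. The planar chains of \citet[Section 3.1]{EKR} correspond to $S=\R^2$, a translation $\sigma$ and a stationary simple max-stable field $Z$. One of them is the \emph{Smith model},
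$$
Z(x)=\frac1{2\pi}\bigvee_{i\geq1}U_i\exp(-|x-y_i|^2/2),
$$
where $|\cdot|$ is the Euclidean norm and $(U_i,y_i)_{i\geq1}$ is a Poisson process on $(0,\infty)\times\R^2$ with intensity $u^{-2}\mathrm{d}u\,\mathrm{d}y$.

Let $\Pk$ be the transition kernel of a max-autoregressive chain. We set
$$
h_n=a^n\,h\circ\sigma^n,\qquad \xi_j=(1-a)Z_j\circ\sigma^j,\qquad Y_n=\bigvee_{j=0}^{n-1}a^j\xi_j .
$$
Iterating the recursion and reversing the order of the innovations, we see that $\Pk^n(h,\cdot)$ is the law of $h_n\vee Y_n$. For a max-stable chain, this becomes
\begin{equation}
\label{Eq_Kernel}
\Pk^n(h,\cdot)=\text{law of } h_n\vee(1-a^n)Z,
\end{equation}
and the law of $Z$ is invariant. Such representations appear in \cite{DR} and \cite{EKR}.

\section{The optimal rate of geometric ergodicity}
\label{Sec_Rate}

Fix $\gamma>0$. For $h\in\C_b$, let $L(h)=\|h\|_\infty^\gamma$ and $V(h)=1+L(h)$. For a measurable function $\varphi$ and a signed measure $\eta$ on $\C_b$, let
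$$
\|\varphi\|_L=\sup_{h\in\C_b}\frac{|\varphi(h)|}{V(h)},\qquad \|\eta\|_L^*=\sup_{\|\varphi\|_L\leq1}|\eta(\varphi)|.
$$
With $\pi_\star$ the invariant probability measure, the theorem of \cite{KR} says that, for the spherical model and $\gamma<1$, some $C>0$ and $\rho\in(0,1)$ satisfy
\begin{equation}
\label{Eq_KR}
\|\Pk^n\varphi-\pi_\star(\varphi)\|_L\leq C\rho^n\|\varphi-\pi_\star(\varphi)\|_L\quad\text{whenever } n\geq1 \text{ and } \|\varphi\|_L<\infty .
\end{equation}
We determine the asymptotic behaviour of the operator norm
$$
\Delta_n=\sup_{\|\varphi\|_L\leq1}\|\Pk^n\varphi-\pi_\star(\varphi)\|_L=\sup_{h\in\C_b}\frac{\|\Pk^n(h,\cdot)-\pi_\star\|_L^*}{V(h)}.
$$

\begin{Th}[Optimal geometric ergodicity]
\label{Th_Rate}
Consider a max-autoregressive chain such that $\inf_SZ>0$ a.s. and $\E\|Z\|_\infty^\gamma<\infty$. It has a unique invariant probability measure $\pi_\star$ on $\C_b$, the law of $Y=\bigvee_{j\geq0}a^j\xi_j$. Let $m=\inf_SY$, $M=\sup_SY$ and
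$$
\Psi(r)=\E\left[\left(2+M^\gamma+(M\vee r)^\gamma\right)\I_{\{m<r\}}\right],\qquad r>0.
$$
\begin{enumerate}
\item[(i)] We have $\displaystyle\lim_{n\to\infty}a^{-\gamma n}\Delta_n=\sup_{r>0}r^{-\gamma}\Psi(r)\in[1,\infty)$.
\item[(ii)] Inequality \eqref{Eq_KR} holds for some $C$ if and only if $\rho\geq a^\gamma$.
\item[(iii)] On the Banach space of complex measurable functions with $\|\varphi\|_L<\infty$, the spectrum of $\Pk$ is $\{1\}\cup\{z\in\mathbb{C}:|z|\leq a^\gamma\}$.
\end{enumerate}
\end{Th}

\begin{proof}
Let $m_j=\inf_S\xi_j$ and $M_j=\sup_S\xi_j$. Since $\sigma$ is a bijection, the pairs $(m_j,M_j)$ are independent and identically distributed. The sum $J=\sum_{j\geq0}a^{\gamma j}\E M_j^\gamma$ is finite, so $a^jM_j\to0$ a.s. As $m_0>0$, we have $Y=Y_n$ for large $n$. Thus $Y\in\C_b$ and $\E V(Y)\leq1+J$. Shifting the index $j$ shows that the law $\pi_\star$ of $Y$ is invariant. Uniqueness will follow from (i), which gives $\Pk^n(h,A)\to\pi_\star(A)$ for all $h\in\C_b$ and all measurable $A$.

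\medskip
\noindent\textbf{Step 1. Small values.} Let
$$
A_n(r)=\{a^jm_j<r\text{ for all }j<n\},\qquad w_n(r)=\E[V(Y_n)\I_{A_n(r)}].
$$
We claim that, for each $p>0$, there is a constant $C_p$ such that
\begin{equation}
\label{Eq_Small}
w_n(r)\leq C_p\,(r\vee a^n)^p,\qquad n\geq1,\ r>0.
\end{equation}
Choose $\varepsilon>0$ with $\Prob(m_0<\varepsilon)\leq a^p$, and let $k$ be the number of indices $0\leq j<n$ for which $a^{-j}r\leq\varepsilon$. Each of the first $k$ constraints in $A_n(r)$ has probability at most $a^p$. We bound $V(Y_n)$ by $1+\sum_{j<n}a^{\gamma j}M_j^\gamma$ and, in the term of index $j$, discard the constraint of index $j$. Independence yields $w_n(r)\leq(1+J)a^{p(k-1)}$. Since either $k=n$ or $a^k<r/\varepsilon$, this proves \eqref{Eq_Small}.

We have $\{m<r\}\subset A_n(r)$ for all $n$, and $V(Y_n)\uparrow V(Y)$. Hence
\begin{equation}
\label{Eq_Psi}
\Psi(r)\leq(2+r^\gamma)\,\E[V(Y)\I_{\{m<r\}}]\leq C_p(2+r^\gamma)r^p.
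\end{equation}
Moreover, $\Psi$ is non-decreasing and $r^{-\gamma}\Psi(r)\to1$ as $r\to\infty$, by dominated convergence. The supremum in (i) therefore belongs to $[1,\infty)$.

\medskip
\noindent\textbf{Step 2. The remote past.} We show that $e_n=\E[V(Y)\I_{\{Y\neq Y_n\}}]$ is $o(a^{\gamma n})$. The variable $M_n'=\bigvee_{j\geq n}a^{j-n}M_j$ has the law of $M$ and is independent of $\xi_0,\dots,\xi_{n-1}$. If $Y\neq Y_n$, then $Y_n<a^nM_n'$ at some point, so $A_n(a^nM_n')$ occurs. In addition, $V(Y)\leq V(Y_n)+(a^nM_n')^\gamma$. Conditioning on $M'_n$ and using $\Prob(A_n(r))\leq w_n(r)$, we get
$$
a^{-\gamma n}e_n\leq\E\left[a^{-\gamma n}w_n(a^nM)+M^\gamma\min\{1,w_n(a^nM)\}\right].
$$
By \eqref{Eq_Small} with $p=\gamma$, the integrand is at most $(C_\gamma+1)(M\vee1)^\gamma$. By \eqref{Eq_Small} with $p=2\gamma$, it tends to zero. Dominated convergence applies.

\medskip
\noindent\textbf{Step 3. Proof of (i) and (ii).} For $g\in\C_b$, let $Q_g$ be the law of $g\vee Y$, and put $r=\|g\|_\infty$. Since $g\vee Y=Y$ on $\{m\geq r\}$,
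$$
\|Q_g-\pi_\star\|_L^*\leq\E\left[(V(g\vee Y)+V(Y))\I_{\{m<r\}}\right]=\Psi(r).
$$
Equality holds when $g$ is the constant $r$: take $\varphi(z)=V(z)$ if $\inf_Sz\geq r$ and $\varphi(z)=-V(z)$ otherwise. Next, $V(h_n\vee Y_n)\leq V(h_n\vee Y)\leq V(h)V(Y)$ gives
$$
\|\Pk^n(h,\cdot)-Q_{h_n}\|_L^*\leq2V(h)e_n .
$$
Finally, $V(h)=1+a^{-\gamma n}\|h_n\|_\infty^\gamma$, and $h_n$ can be any positive constant. Consequently,
$$
\left|a^{-\gamma n}\Delta_n-\sup_{r>0}\frac{\Psi(r)}{a^{\gamma n}+r^\gamma}\right|\leq2a^{-\gamma n}e_n .
$$
The supremum increases to $\sup_{r>0}r^{-\gamma}\Psi(r)$, so Step 2 yields (i). Applying the definition of $\Delta_n$ to $\varphi-\pi_\star(\varphi)$ gives \eqref{Eq_KR} with $\rho=a^\gamma$. Conversely, $\|\varphi-\pi_\star(\varphi)\|_L\leq(1+\pi_\star(V))\|\varphi\|_L$, so \eqref{Eq_KR} implies $\Delta_n=O(\rho^n)$, and hence $\rho\geq a^\gamma$.

\medskip
\noindent\textbf{Step 4. Proof of (iii).} The Banach space is the direct sum of the constants and of $\{\varphi:\pi_\star(\varphi)=0\}$. Both are preserved by $\Pk$, and by (i) its spectral radius on the latter is at most $a^\gamma$. This gives one inclusion. For $s\in\mathbb{C}$ with $\operatorname{Re}s>\gamma$, define
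$$
\ell_s(\varphi)=\int_0^\infty\left(Q_r(\varphi)-\pi_\star(\varphi)\right)r^{-s-1}\,\mathrm{d}r .
$$
This linear form is bounded, by Step 3, \eqref{Eq_Psi} and the fact that $\Psi(r)=O(r^\gamma)$ at infinity. It is not zero, because $\varphi(z)=\I_{\{\inf_Sz>t\}}$ gives $\ell_s(\varphi)=\Prob(m\leq t)\,t^{-s}/s$. The invariance of $\pi_\star$ implies $Q_r\Pk=Q_{ar}$, whence $\ell_s(\Pk\varphi)=a^s\ell_s(\varphi)$. Thus $\Pk-a^s$ is not onto. The numbers $a^s$ fill $\{0<|z|<a^\gamma\}$ and the spectrum is closed, which proves the other inclusion.
\end{proof}

\begin{Rq}
The moment condition cannot be weakened, since $\Pk L\equiv\infty$ when it fails. The rate $a^\gamma$ is the constant in the drift inequality of \cite{KR}. For stochastically ordered chains on the half-line with an atom at zero, the fact that the drift alone governs the rate goes back to \cite{LT}. Here the order is only partial and no atom is assumed.
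\end{Rq}

\section{Max-stable chains and a criterion for geometric ergodicity}
\label{Sec_Criterion}

From now on, the chain is max-stable and $\pi_\star$ is the law of $Z$. Let $K\subset S$ be non-empty. We denote by $d_K(n,h)$ the total variation distance between the images of $\Pk^n(h,\cdot)$ and $\pi_\star$ under restriction to $K$. For $c\in(0,1)$, we denote by $\delta_K(c)$ the total variation distance between the laws of $cZ_{|K}$ and $Z_{|K}$. Finally, let $q_K(r)=\Prob(\inf_KZ<r)$.

\begin{Lem}
\label{Lem_Sandwich}
For $h\in\C$ and $n\geq1$, let $p_K(n,h)$ be the probability that $(1-a^n)Z(x)<h_n(x)$ for some $x\in K$. Then
\begin{equation}
\label{Eq_Sandwich}
\max\{\delta_K(1-a^n),\,p_K(n,h)\}\leq d_K(n,h)\leq\delta_K(1-a^n)+p_K(n,h),
\end{equation}
and $p_K(n,h)\leq q_K(\|h_n\|_K/(1-a))$. Moreover, if $\Prob(\inf_KZ>0)>0$, there are constants $C$ and $b$, depending on $K$ and on the law of $Z$, such that
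\begin{equation}
\label{Eq_Inf}
q_K(r)\leq Ce^{-b/r},\qquad r>0.
\end{equation}
\end{Lem}

\begin{proof}
All functions are restricted to $K$. Put $c=1-a^n$ and $X=h_n\vee cZ$, so that $p_K(n,h)=\Prob(X\neq cZ)$. The upper bound in \eqref{Eq_Sandwich} follows from \eqref{Eq_Kernel}, and the bound on $p_K(n,h)$ from $c\geq1-a$.

Let $D$ be a countable dense subset of $K$, and let $\mathcal{E}$ be the set of functions which agree with $h_n$ at some point of $D$. The margins of $Z$ have no atoms, so $\Prob(Z\in\mathcal{E})=0$. By continuity, $X\neq cZ$ implies $X\in\mathcal{E}$. This shows that $d_K(n,h)\geq p_K(n,h)$. It also shows that, for any measurable $A$,
$$
\Prob(cZ\in A)-\Prob(Z\in A)\leq\Prob(X\in A\cup\mathcal{E})-\Prob(Z\in A\cup\mathcal{E})\leq d_K(n,h),
$$
which completes the proof of \eqref{Eq_Sandwich}.

For each integer $k\geq1$, the process $kZ$ has the law of the maximum of $k$ independent copies of $Z$. Hence $q_K(r)\leq q_K(kr)^k$. Choosing $r_0>0$ with $q_K(r_0)<1$, and $k=\lfloor r_0/r\rfloor$ for $r\leq r_0$, we obtain \eqref{Eq_Inf}.
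\end{proof}

\begin{Th}[Dichotomy]
\label{Th_Dichotomy}
For a max-stable chain, the event $\{\inf_SZ>0,\ \sup_SZ<\infty\}$ has probability zero or one.
\begin{enumerate}
\item[(i)] If the probability is one, then $\pi_\star(\C_b)=1$ and the conclusions of Theorem \ref{Th_Rate} hold for every $\gamma\in(0,1)$, with $Y\overset{d}{=}Z$.
\item[(ii)] If it is zero, then, for $\pi_\star$-almost every $h$, the measures $\Pk^n(h,\cdot)$ and $\pi_\star$ are mutually singular for all $n\geq1$.
\end{enumerate}
Furthermore, if $(Z(x_k))_{k\geq1}$ is stationary and ergodic for some sequence $(x_k)_{k\geq1}$ in $S$, these measures are mutually singular for every $h\in\C$ and all $n\geq1$.
\end{Th}

\begin{proof}
The maximum of $Z$ over a finite set has a Fr\'echet law with index one. By monotone convergence, $\Prob(\sup_SZ\leq r)=e^{-\theta/r}$ for some $\theta\in[1,\infty]$. Hence $\sup_SZ$ is either a.s. infinite, or a.s. finite with moments of all orders $\gamma\in(0,1)$. By \eqref{Eq_Inf}, $\inf_SZ$ is either a.s. zero or a.s. positive. The zero-one law and (i) follow.

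For (ii), it suffices by \eqref{Eq_Sandwich} to show that $p_S(n,h)=1$ for almost every $h$. Put $c=1-a^n$. If $\sup_SZ=\infty$ a.s., then almost every $h$ is unbounded, and
$$
p_S(n,h)\geq\sup_{x\in S}\exp(-c/h_n(x))=1.
$$
If $\inf_SZ=0$ a.s., let $Z'$ be an independent copy of $Z$. Then, a.s.,
$$
\Prob\left(a^nZ'\circ\sigma^n\leq cZ\text{ on }S\mid Z\right)\leq\inf_{x\in S}\exp\left(-\frac{a^n}{cZ(x)}\right)=0,
$$
and Fubini's theorem gives $p_S(n,Z')=1$ a.s.

Under the last assumption, the asymptotic frequency of the indices $k$ with $z(x_k)\leq1$ is a.s. $e^{-1}$ for $z=Z$ and $e^{-c}$ for $z=cZ$. Thus $\delta_S(c)=1$, and \eqref{Eq_Sandwich} gives $d_S(n,h)=1$ for every $h$.
\end{proof}

When $S$ is compact, case (i) always occurs. In particular, the optimal rate for the spherical model is $a^\gamma$, for every $\kappa$ and every rotation.

Theorem \ref{Th_Dichotomy} also settles the question of \cite{KR} about the planar chains. In the models of type 1 of \cite{EKR}, which include the Smith model, $Z$ is a moving maximum and is therefore mixing \citep{Stoev}. When their paths are continuous, these chains do not converge to $\pi_\star$ in total variation from any initial state. In the models of type 4, $Z=\bigvee_iU_iW_i$, where $(U_i)_{i\geq1}$ is a Poisson process with intensity $u^{-2}\mathrm{d}u$ and the $W_i$ are independent copies of a continuous stationary field $W$ with mean one. Both cases then occur. Case (i) holds if $W$ takes its values in a compact subset of $(0,\infty)$. Case (ii) holds if $\E\sup_{\R^2}W=\infty$, since this expectation is the constant $\theta$ of the proof.

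\section{Exact rate in total variation and cutoff}
\label{Sec_TV}

In both cases of Theorem \ref{Th_Dichotomy}, convergence does take place on compact windows. Let $K\subset S$ be compact and non-empty. By \cite{GHV}, we may write $Z_{|K}$ as the maximum of the atoms of a Poisson process $\Xi$ on the non-negative, non-zero continuous functions on $K$. Its intensity $\nu$ satisfies $\nu(cA)=\nu(A)/c$ for $c>0$ and $\nu(\|f\|_K\geq1)<\infty$. For a positive continuous function $z$ on $K$, let
$$
\Lambda_K(z)=\nu\left(\{f:\|f/z\|_K\geq1\}\right)<\infty.
$$
Homogeneity gives $\Lambda_K(cz)=\Lambda_K(z)/c$ and $\nu(\|f/z\|_K=1)=0$. In particular, $\Lambda_K(z)=-\log\Prob(Z\leq z\text{ on }K)$.

An atom of $\Xi$ is called extremal if it equals $Z$ at some point of $K$. Let $N_K$ be the number of extremal atoms. We use the following result of \citet[Theorem 2 and Proposition 1 in the arXiv version]{DEM13}. The number $N_K$ is a.s. finite and, on $\{N_K=k\}$, the extremal atoms listed in a uniformly random order have distribution
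\begin{equation}
\label{Eq_Janossy}
\frac1{k!}\,\I_{\mathcal{A}_k}(f_1,\dots,f_k)\exp\left(-\Lambda_K(f_1\vee\dots\vee f_k)\right)\nu(\mathrm{d}f_1)\cdots\nu(\mathrm{d}f_k).
\end{equation}
Here $\mathcal{A}_k$ is the cone of $k$-tuples whose maximum is positive on $K$ and is attained somewhere by each component. The same formula holds for the intensity $c\nu$, with $c\Lambda_K$ in place of $\Lambda_K$.

Let $G_k$ have the gamma law with shape $k$ and rate one. We denote by $\psi(k,c)$ the total variation distance between the laws of $G_k$ and $G_k/c$, and we set $s_k=k^ke^{-k}/(k-1)!$.

\begin{Th}[Exact rate in total variation]
\label{Th_TV}
Consider a max-stable chain and a non-empty compact set $K\subset S$. Then $\E N_K=\E\Lambda_K(Z)<\infty$ and the following statements hold.
\begin{enumerate}
\item[(i)] For all $c\in(0,1)$,
$$
\delta_K(c)\leq\E\,\psi(N_K,c)\leq\sqrt{\E N_K/(2\pi)}\,\log(1/c).
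$$
\item[(ii)] Let $h\in\C$ satisfy $\limsup_n\|h\circ\sigma^n\|_K^{1/n}<1/a$, as do all bounded $h$ and $\pi_\star$-almost all $h$. Then
$$
\lim_{n\to\infty}a^{-n}d_K(n,h)=\frac12\,\E\left|\Lambda_K(Z)-\E[N_K\mid Z_{|K}]\right|\in[e^{-1},\infty).
$$
\item[(iii)] For the spherical model with $\kappa>0$ and $K=\Sph$, and for the Smith model with $K=[0,\ell]^2$, $\ell>0$, we have $\delta_K(c)=\E\,\psi(N_K,c)$, and the limit in (ii) equals $\E s_{N_K}$.
\end{enumerate}
\end{Th}

\begin{proof}
We write $N=N_K$ and $\Lambda=\Lambda_K(Z)$. Let $\nu_k$ be the image under $\Lambda_K(f_1\vee\dots\vee f_k)$ of the restriction of $\nu^{\otimes k}$ to $\mathcal{A}_k$. By \eqref{Eq_Janossy}, $\nu_k((0,1])$ is finite. Dividing all the $f_i$ by $t$ shows that $\nu_k((0,t])=t^k\nu_k((0,1])$. Hence, by \eqref{Eq_Janossy} again,
\begin{equation}
\label{Eq_Gamma}
\text{given } N=k,\ \Lambda\text{ has the law of }G_k .
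\end{equation}
This is a gamma-type identity in the sense of \cite{MZ}; see also \cite{LM} for related identities on Poisson hulls. It gives $\E N=\E\Lambda\leq\Lambda_K(1)\,\E[1/\inf_KZ]$, which is finite by \eqref{Eq_Inf}.

\medskip
\noindent\textbf{Proof of (i).} The process $c\,\Xi$ has intensity $c\nu$ and maximum $cZ$. By \eqref{Eq_Janossy}, the law of its extremal atoms has density $D_c=c^Ne^{(1-c)\Lambda}$ with respect to the law of those of $\Xi$. The law of $G_k/c$ has density $t\mapsto c^ke^{(1-c)t}$ with respect to that of $G_k$. Using \eqref{Eq_Gamma}, we deduce that
\begin{equation}
\label{Eq_Jensen}
\delta_K(c)=\frac12\,\E\left|\E[D_c\mid Z_{|K}]-1\right|\leq\frac12\,\E|D_c-1|=\E\,\psi(N,c).
\end{equation}
Let $t_c=\log(1/c)/(1-c)$. Since $c^ke^{(1-c)t}\leq1$ exactly when $t\leq kt_c$,
$$
\psi(k,c)=\Prob(ckt_c<G_k\leq kt_c).
$$
This is the probability that $\log G_k$ lies in an interval of length $\log(1/c)$, which shrinks to $\{\log k\}$ as $c\uparrow1$. The density of $\log G_k$ is continuous and reaches its maximum $s_k$ at $\log k$. Therefore
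\begin{equation}
\label{Eq_psi}
\psi(k,c)\leq s_k\log(1/c),\qquad\lim_{c\uparrow1}\frac{\psi(k,c)}{1-c}=s_k .
\end{equation}
Stirling's inequality gives $s_k\leq\sqrt{k/(2\pi)}$, and (i) follows by Jensen's inequality.

\medskip
\noindent\textbf{Proof of (ii).} As $c\uparrow1$, the variable $(D_c-1)/(1-c)$ tends a.s. to $\Lambda-N$. Its $L^1$ norm tends to $2\E s_N$, by \eqref{Eq_Jensen}, \eqref{Eq_psi} and dominated convergence. Since
$$
\E|G_k-k|=\frac2{(k-1)!}\int_k^\infty(t-k)t^{k-1}e^{-t}\,\mathrm{d}t=2s_k,
$$
this limit equals $\E|\Lambda-N|$. By Scheff\'e's lemma, the convergence holds in $L^1$. Taking conditional expectations, we find that $\delta_K(c)/(1-c)$ tends to the expectation displayed in (ii). The limit is at least $s_1=e^{-1}$, because $\delta_K(c)\geq\delta_{\{x\}}(c)=\psi(1,c)$ for $x\in K$.

By the assumption on $h$, $\|h_n\|_K$ tends to zero geometrically. Lemma \ref{Lem_Sandwich} then gives $d_K(n,h)=\delta_K(1-a^n)+o(a^n)$, as required. The assumption holds $\pi_\star$-almost everywhere by the Borel-Cantelli lemma, since $\Prob(\|Z\circ\sigma^n\|_K>n^2)\leq\Lambda_K(1)/n^2$.

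\medskip
\noindent\textbf{Proof of (iii).} It suffices to show that $N$ is a.s. a measurable function of $Z_{|K}$. In both models, the atoms belong to a $\sigma$-compact family $\mathcal{F}$ of positive functions, namely the multiples of the densities defining $Z$. The logarithm of the ratio of two members of $\mathcal{F}$ is affine. Thus two members which agree on a non-empty open subset of $K$ are equal.

For an atom $f$, let $Z^f$ be the maximum of the other atoms. By the Mecke formula \citep[Chapter 4]{LP}, the expected number of atoms with $\|f/Z^f\|_K=1$ is $\E\,\nu(\|f/Z\|_K=1)=0$. So, a.s., each extremal atom strictly exceeds all the other atoms on a non-empty open subset of $K$. Conversely, suppose that $f\in\mathcal{F}$ agrees with $Z$ on a non-empty open set. This set is covered by the finitely many closed sets on which $f$ agrees with an extremal atom. One of them has an interior point, so $f$ is an extremal atom. Hence $N$ is the number of members of $\mathcal{F}$ which agree with $Z$ on some non-empty element of a fixed countable base of $K$. This is a measurable function of $Z_{|K}$.
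\end{proof}

\begin{Rq}
Let $S=\R^2$, let $Z$ be stationary and let $K=[0,\ell]^2$ for an integer $\ell\geq1$. Both $\Lambda_K$ and $q_K$ are subadditive in $K$. Lemma \ref{Lem_Sandwich} and Theorem \ref{Th_TV} therefore give, for all $h\in\C_b$,
$$
d_K(n,h)\leq C\left(\ell a^n+\ell^2\exp(-b\,a^{-n}/\|h\|_\infty)\right),
$$
where $C$ and $b$ do not depend on $\ell$, $n$ or $h$. So these chains reach equilibrium on squares of side $o(a^{-n})$. Theorem \ref{Th_Cutoff} below shows that this order is optimal for the Smith model.
\end{Rq}

We finally let the model or the window vary. We consider two settings:
\begin{itemize}
\item the spherical model, with $K=\Sph$ and $v=4\pi\kappa$;
\item the Smith model, with $K=[0,\ell]^2$ and $v=\ell^2$.
\end{itemize}
We need a law of large numbers for $N_K$. Its proof uses a localisation argument of a kind which is standard in geometric probability \citep[see, e.g.,][]{PY}.

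\begin{Lem}
\label{Lem_LLN}
In both settings, $N_K/v$ tends to $\lambda=1/(2\sqrt3)$ in probability as $v\to\infty$. Moreover, $q_K(r)\leq Cve^{-b/r}$ for all $v\geq4\pi$ and $r>0$, with absolute constants $C$ and $b$.
\end{Lem}

\begin{proof}
Assume that $v\geq4\pi$. In the first setting, we dilate $\Sph$ into the sphere $\Sigma=K$ of radius $\sqrt\kappa$. In the second one, we put $\Sigma=\R^2$. In both, $K$ has area $v$, and the ball $B(y,r)=\{x\in\Sigma:|x-y|\leq r\}$ has area $\pi r^2$ as long as $r$ does not exceed the diameter of $\Sigma$. Let $\omega(r)=e^{-r^2/2}$ and
$$
\tilde Z(x)=\bigvee_{i\geq1}U_i\,\omega(|x-y_i|),
$$
where $(U_i,y_i)_{i\geq1}$ is a Poisson process on $(0,\infty)\times\Sigma$ with intensity $u^{-2}\mathrm{d}u\,\mathrm{d}y$. On the unit sphere, $\langle\mu,x\rangle=1-|x-\mu|^2/2$. We may therefore take $Z=\tilde Z/(2\pi(1-e^{-2\kappa}))$ in the first setting, and $Z=\tilde Z/(2\pi)$ in the second. Integrating with respect to $u$ gives
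$$
\Lambda_K(Z)=\int_\Sigma H_K(y)\,\mathrm{d}y,\qquad\text{where } H_K(y)=\sup_{x\in K}\frac{\omega(|x-y|)}{\tilde Z(x)} .
$$
By \eqref{Eq_Gamma}, $\E(N_K-\Lambda_K(Z))^2=\E\Lambda_K(Z)$. For the first assertion, it is thus enough to prove that $\Lambda_K(Z)/v\to\lambda$ in $L^1$. Below, $C$ is an absolute constant.

\medskip
\noindent\textbf{Step 1. Lower bounds.} Fix $y\in\Sigma$ and $r\geq1$. A maximal $1$-separated subset of $B(y,r)$ has at most $9r^2$ points, and the unit balls around them cover $B(y,r)$. On each of these balls $B$, we have $\tilde Z\geq e^{-2}\max\{U_i:y_i\in B\}$, and the inverse of the latter maximum is exponential with rate $\pi$. Hence $1/\tilde Z\leq I_r$ on $B(y,r)$, for a variable $I_r$ which depends only on the points with $y_i\in B(y,r+1)$ and satisfies
\begin{equation}
\label{Eq_I}
\Prob(I_r>t)\leq9r^2\exp(-\pi e^{-2}t),\qquad\E I_r^2\leq Cr^2 .
\end{equation}
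As $K$ lies in a ball of radius $\sqrt v$, the bound on $q_K$ follows. For an integer $R\geq0$, let $T_R(y)$ be the supremum of $\omega(|x-y|)/\tilde Z(x)$ over $|x-y|\geq R$, taken to be zero if there is no such $x$. Then
\begin{equation}
\label{Eq_T}
\E T_R(y)\leq\sum_{k\geq R}\omega(k)\,\E I_{k+1}\leq C\sum_{k\geq R}(k+1)\,\omega(k).
\end{equation}

\medskip
\noindent\textbf{Step 2. Localisation.} For an integer $R\geq1$, define $\tilde Z_R$ as $\tilde Z$, using only the points with $y_i\in B(y,2R)$. Let
$$
H^R(y)=\sup_{x\in B(y,R)}\frac{\omega(|x-y|)}{\tilde Z_R(x)} .
$$
For $r\leq R$, the bound by $I_r$ also holds for $1/\tilde Z_R$. So $H^R(y)\leq\sum_{k=0}^{R-1}\omega(k)I_{k+1}$, and $\E H^R(y)^2\leq C$. On $B(y,R)$, the discarded points contribute at most
$$
F=\bigvee_{|y_i-y|>2R}U_i\,\omega(|y_i-y|/2).
$$
This variable is independent of $I_R$, and
$$
\Prob(F>t)\leq\frac1t\int_{2R}^\infty2\pi re^{-r^2/8}\,\mathrm{d}r=\frac{8\pi e^{-R^2/2}}t .
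$$
Thus $\tilde Z=\tilde Z_R$ on $B(y,R)$ outside the event $\{FI_R>1\}$, whose probability is at most $CRe^{-R^2/2}$. If $B(y,R)\subset K$, then
$$
|H_K(y)-H^R(y)|\leq T_R(y)+H^R(y)\I_{\{FI_R>1\}}.
$$
By \eqref{Eq_T} and the Cauchy-Schwarz inequality, there is a sequence $\varepsilon_R\to0$, independent of $\Sigma$, $K$ and $y$, such that
\begin{equation}
\label{Eq_Loc}
\E|H_K(y)-H^R(y)|\leq\varepsilon_R\quad\text{whenever } B(y,R)\subset K .
\end{equation}
This is also valid for $K=\Sigma=\R^2$. For the square, the points of $K$ within distance $R$ of the boundary and the points outside $K$ contribute $O(\ell)$ to $\int\E H_K(y)\,\mathrm{d}y$ when $R$ is fixed. Indeed, $H_K(y)\leq T_k(y)$ when $y$ is at distance at least $k$ from $K$, and \eqref{Eq_T} applies. In both settings, we obtain
$$
\E\left|\Lambda_K(Z)-\int_KH^R(y)\,\mathrm{d}y\right|\leq\varepsilon_Rv+o(v).
$$
The variables $H^R(y)$ and $H^R(y')$ are independent if $|y-y'|>4R$. Hence the last integral has variance at most $CR^2v$. Its mean is $v\lambda_R(\Sigma)$, where $\lambda_R(\Sigma)=\E H^R(y)$ does not depend on $y$.

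For the sphere, we have $\lambda_R(\Sigma)\to\lambda_R(\R^2)$ as $\kappa\to\infty$. To see this, couple the two Poisson processes through Lambert's equal-area map
$$
w\longmapsto\left(w\sqrt{1-|w|^2/(4\kappa)},\ \sqrt\kappa-|w|^2/(2\sqrt\kappa)\right),\qquad w\in\R^2,\ |w|\leq2R .
$$
This map preserves the distance to the centre, and it changes all other distances by a quantity which tends to zero uniformly. The ratio of the two versions of $H^R$ thus lies between deterministic bounds tending to one.

Put $\lambda'=\E H_{\R^2}(0)$. By \eqref{Eq_Loc}, $|\lambda_R(\R^2)-\lambda'|\leq\varepsilon_R$. Letting $v\to\infty$ and then $R\to\infty$, we get $\Lambda_K(Z)/v\to\lambda'$ in $L^1$.

\medskip
\noindent\textbf{Step 3. The constant.} On $\R^2$, the cell of $(U_i,y_i)$ is the set where this point realises the maximum $\tilde Z$. By the Mecke formula, the points $y_i$ with a non-empty cell have intensity
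$$
\int_0^\infty\Prob(uH_{\R^2}(0)\geq1)\,u^{-2}\,\mathrm{d}u=\lambda'.
$$
The cells form a stationary Laguerre tessellation, which is the dual of the Gaussian-Delaunay tessellation of \cite{GKT}. It is locally finite because $N_K<\infty$ for compact $K$. The cells are convex polygons, bounded by \eqref{Eq_T} and the Mecke formula. Since the intensity has a density, a.s. exactly three cells meet at each vertex. The exterior angles add up to $2\pi$ around a cell and to $\pi$ at a vertex. By stationarity, the vertices thus have intensity $2\lambda'$ \citep[see][Section 10.1]{SW}.

Now $t_i=\log U_i$ has intensity $e^{-t}\mathrm{d}t$. Three points produce a vertex $x$, with $\log\tilde Z(x)=s$, when $t_i=s+|x-y_i|^2/2$ for $i=1,2,3$ and no other point lies above this paraboloid. The latter event has probability $\exp(-2\pi e^{-s})$. The Jacobian of $(s,x)\mapsto(t_1,t_2,t_3)$ is $|\det(y_2-y_1,y_3-y_1)|$. With $\zeta_1,\zeta_2,\zeta_3$ independent standard Gaussian vectors of $\R^2$, the multivariate Mecke formula gives
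$$
2\lambda'=\frac{(2\pi)^3}{3!}\,\E|\det(\zeta_2-\zeta_1,\zeta_3-\zeta_1)|\int_\R e^{-3s}\exp(-2\pi e^{-s})\,\mathrm{d}s .
$$
The integral equals $2/(2\pi)^3$. The two rows of the determinant are independent centred Gaussian vectors whose covariance matrix has determinant $3$. So the expectation is $\sqrt3\,\E|\det(\zeta_1,\zeta_2)|=\sqrt3\,\sqrt{\pi/2}\,\sqrt{2/\pi}=\sqrt3$. Hence $2\lambda'=1/\sqrt3$, that is, $\lambda'=\lambda$.
\end{proof}

\begin{Th}[Cutoff]
\label{Th_Cutoff}
Fix $a\in(0,1)$ and $\beta\in[0,1/2)$, and let $\Phi$ be the standard Gaussian distribution function. For the spherical model with $K=\Sph$ and $v=4\pi\kappa$, and for the Smith model with $K=[0,\ell]^2$ and $v=\ell^2$,
$$
\lim_{v\to\infty}\ \sup_{n\geq1}\ \sup_{\|h\|_\infty\leq v^\beta}\left|d_K(n,h)-\left(2\Phi\left(\frac{a^n}2\sqrt{\frac v{2\sqrt3}}\right)-1\right)\right|=0,
$$
uniformly in the rotation or translation $\sigma$.
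\end{Th}

\begin{proof}
Let $\Theta(s)=2\Phi(s/2)-1$, the total variation distance between the standard Gaussian law and its shift by $s\geq0$. Note that $\sup_{s\geq0}|\Theta(ts)-\Theta(s)|\to0$ as $t\to1$. By Stirling's formula, the density of $\sqrt k\log(G_k/k)$ converges pointwise to the standard Gaussian density, and hence in $L^1$. Since $\psi(k,c)$ is the distance between the law of this variable and its shift by $\sqrt k\log(1/c)$,
$$
\lim_{k\to\infty}\ \sup_{0<c<1}\left|\psi(k,c)-\Theta\left(\sqrt k\log(1/c)\right)\right|=0.
$$
Theorem \ref{Th_TV}(iii) and Lemma \ref{Lem_LLN} now give, uniformly in $n\geq1$,
$$
\delta_K(1-a^n)=\Theta\left(-\sqrt{\lambda v}\,\log(1-a^n)\right)+o(1).
$$
Over the dates with $a^n\sqrt v\geq\log v$, both $\delta_K(1-a^n)$ and $\Theta(a^n\sqrt{\lambda v})$ tend to one uniformly. So does $d_K(n,h)$, by the lower bound in \eqref{Eq_Sandwich}. Over the other dates, $-a^{-n}\log(1-a^n)$ tends to one uniformly, and Lemmas \ref{Lem_Sandwich} and \ref{Lem_LLN} yield
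$$
0\leq d_K(n,h)-\delta_K(1-a^n)\leq Cv\exp\left(-b\,v^{1/2-\beta}/\log v\right)\longrightarrow0.
$$
None of these estimates involves $\sigma$.
\end{proof}

In particular, fix $\varepsilon\in(0,1)$ and start the spherical model from functions which are bounded uniformly in $\kappa$. As $\kappa\to\infty$, the first date at which its law is within total variation distance $\varepsilon$ of $\pi_\star$ is
$$
\frac{\log\kappa}{2\log(1/a)}+O(1).
$$

\section{Conclusion}
\label{Sec_Conclusion}

The spherical chain of \cite{KR} has two exact rates: $a^\gamma$ in the weighted operator norm, and $a$ in total variation from a fixed initial state. A general max-stable chain behaves in the same way on $\C_b$ when its innovation is bounded and bounded away from zero. Otherwise, from almost every initial state, it converges on compact windows but remains singular to $\pi_\star$ on the whole space. The cutoff has been proved only for the spherical and Smith models, in which the number of extremal functions can be read from the field. For rough fields, such as Brown-Resnick ones, the inequality in \eqref{Eq_Jensen} may be strict, and we leave their behaviour on growing windows open.

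\end{document}
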